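# Identity Layers Provably Destroy Spurious Local Minima of Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can be deepened without changing its function by inserting identity layers. We ask how many such layers a spurious local minimum can survive. Suppose that the last hidden layer distinguishes the samples, has at least two more feature maps than there are outputs, and has an inactive neuron on some misfitted sample. In a fully connected network, two identity layers always destroy the minimum, and one may not. In a convolutional network with feature maps of side $n$ and filters of radius $r$, the sharp number is $\lceil (n-1)/r\rceil+1$ when $n\ge 3r+2$. These numbers do not depend on the sample size. No spare feature map is added, and no rank condition is imposed on the weights. We also characterize, through the convex order of measures, when identity layers create first-order descent. For fully connected networks on $N$ samples, the largest finite number of layers this can require is $N-\log_\varphi N+O(\log\log N)$, where $\varphi$ is the golden ratio.

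## 1 Introduction

Identity layers are a standard way to pass from a shallow ReLU network to a deeper one. In practice they are used to resume training with more capacity (Chen et al. (2016)). In theory they have been used for the opposite purpose: Anonymous (n.d.) builds candidate spurious minima of convolutional neural networks (CNNs) by placing two identity layers on top of a locally optimal subnetwork. The first use hopes that a minimum disappears, and the second needs it to persist. This raises a question: *how many identity layers can a spurious local minimum survive?*

An identity layer is not locally linear, because an inactive neuron outputs zero and so puts its copy exactly at the kink of the ReLU. We show that these copies can serve as temporary memory. One layer stores a small nonlinear signal in them. The next transfers the signal to other feature maps and restores the borrowed map exactly. Local optimality then forces the residuals to be orthogonal to every signal that can be written this way.

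Convolutions add two difficulties. Tied filters write at all locations at once, and a neuron cannot distinguish samples that agree on its receptive field. We use the lower identity layers to compute an address for each location and sample, and we localize the signal by subtracting two running maxima. An example with three samples shows that the resulting number of layers is optimal.

Section 2 fixes the model. Section 3 gives the construction and the main theorems, and section 4 gives the matching example. Section 5 treats first-order descent. Proofs are in Appendix A.

### 1.1 Related Work

Embeddings into wider networks can turn minima into saddles (Fukumizu & Amari (2000); Petzka & Sminchisescu (2018); Ding et al. (2026)). For depth, Bai et al. (2022) showed that critical points persist when the inserted layers operate inside a linear piece of the activation. Jentzen & Riekert (2024) constructed embeddings into larger architectures that preserve local minima. Neither result covers the identity embedding at the kink.

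Kreis et al. (2023) choose where to insert layers by gradient sensitivity. Liu et al. (2026) characterize when a zero-output residual block gives first-order improvement. Their criterion assumes differentiability and leaves higher-order improvement aside. Our main theorem applies even when no direction has a negative derivative.

Spurious minima can be removed by special neurons with a regularizer (Liang et al. (2018); Kawaguchi & Kaelbling (2019)), and almost all are absent from CNNs with a layer of more than $N$ neurons (Nguyen & Hein (2018)). For residual networks, Kawaguchi & Bengio (2019) compare local minima with linear predictors. Those results concern a whole landscape. Ours concerns the embedded point, and uses only ordinary ReLU layers whose number and width are independent of $N$.

We borrow three ideas. Moving at constant risk before perturbing goes back to Fukumizu & Amari (2000) and is the strategy of Anonymous (n.d.). Perturbing along the kernel of a rank-deficient layer appears in Laurent & von Brecht (2018). Keeping a running maximum in one ReLU coordinate is used by Hanin & Sellke (2017).

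## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$ and $\sigma(x)=\max(0,x)$. Locations form the grid $\Omega=[n]^d$, and filter offsets form $Q=\{-r,\dots,r\}^d$ with $r\ge1$. An array $z\in\mathbb R^{T\times\Omega}$ consists of feature maps $z_1,\dots,z_T$, extended by zero outside $\Omega$. Its *patch* at $p$ is $(z_s(p+q))_{s\in[T],q\in Q}$. Superscripts $i,j$ index samples and are omitted in identities that hold for all samples.

### 2.2 Convolutional Networks and Identity Layers

A convolutional layer applies to each patch the same $T$ affine functions, followed by $\sigma$. It is an *identity layer* if the $s$th function returns the central entry of map $s$. The case $n=1$ is a fully connected layer of width $T$.

The base network, with parameters $\theta$, is arbitrary below its last hidden layer. That layer has preactivations $v^i\in\mathbb R^{T\times\Omega}$, continuous in $\theta$, and one trainable bias per feature map. The features, outputs and empirical risk are

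$$h^i=\sigma(v^i),\qquad o_i=Ah^i+c,\qquad R(\theta)=\frac1N\sum_{i=1}^N\mathcal L(o_i,y_i).$$

The loss $\mathcal L$ is convex and differentiable in $o_i\in\mathbb R^{d_y}$. We write $A_{s,p}$ for the column of $A$ attached to neuron $(s,p)$, and call $u_i=\nabla_o\mathcal L(o_i,y_i)$ the *residual*. Neuron $(t,p)$ is *inactive* on sample $i$ if $v^i_t(p)<0$. Put

$$Z_t=\{(j,p):v^j_t(p)<0\}.$$

Let $\theta^{(K)}$ be obtained by inserting $K$ identity layers just below the output layer. It has the same outputs as $\theta$. Local minimality always refers to all parameters, old and new. We use three elementary facts.

* **(F1)** If $\theta^{(K)}$ is a local minimum, so is $\theta^{(K')}$ for $K'\le K$. To see this, freeze the surplus layers.
* **(F2)** A point sufficiently close to a local minimum, with the same training outputs, is a local minimum with the same residuals.
* **(F3)** If the output layer is stationary and has inputs $z^j$, then $\sum_jF(z^j)u_j=0$ for every real affine function $F$.

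## 3 Destruction of Spurious Local Minima

### 3.1 Writable Patterns

We will test residuals against hinge functions, for which the following standard fact suffices.

**Lemma 1.** *Let $\xi_k$ be finitely many points and $g_k$ vectors. If $\sum_k\sigma(\ell(\xi_k))g_k=0$ for every affine $\ell$ with sufficiently small coefficients, then $\sum_{k:\xi_k=\xi}g_k=0$ for every $\xi$.*

Let $\theta'$ be a parameter of a deepened network, let $D\subseteq[T]$, and let $\zeta^1,\dots,\zeta^N\in\mathbb R^\Omega$. We call $\zeta$ *writable into $D$ at $\theta'$* if there is a continuous family $\theta'(w)$, for $w\in\mathbb R^D$ near zero, with $\theta'(0)=\theta'$ and the following property. The output layer is fixed, and its input on sample $j$ changes only by the addition of $w_s\zeta^j$ to each map $s\in D$.

**Lemma 2.** *Let $\zeta$ be writable into $D$ at a local minimum with output matrix $A'$ and residuals $u_j$.*

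*(a) For every $s\in D$, $\ \sum_{j,p}\zeta^j(p)\,A'_{s,p}\cdot u_j=0$.*

*(b) If $|D|\ge d_y$ and all $\zeta^j$ vanish outside one location $p$, then $\sum_j\zeta^j(p)u_j=0$.*

Part (b) holds whatever the rank of $A'$. Our aim is therefore to write patterns supported at one location.

### 3.2 Construction of a Localized Pattern

**Assumption 1.** The features $h^1,\dots,h^N$ are distinct. If $n\ge2$, any two of them differ in at least two feature maps.

Suppose that $T\ge d_y+2$ and that $(t,p)$ is inactive on sample $i$. Write $Z=Z_t$, choose a map $a\ne t$, and put $D=[T]\setminus\{t,a\}$. We work with $m+1$ inserted layers, where $m\ge2$.

#### 3.2.1 Data Split

Distinct samples cannot always be split usefully at one neuron. If two pixels take the four values in $\{0,1\}^2$ with residuals $1,-1,-1,1$, then every threshold on either pixel leaves residual sum zero on both sides. We therefore first gather information in map $a$.

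Let $\alpha_0=h_a$. For $1\le k\le m-1$, let

$$\alpha_k=\alpha_{k-1}+C_k\big(\alpha_{k-1},(h_s)_{s\in D}\big),\tag{1}$$

where $C_k$ is a convolution with bias and one output map. Let $\omega$ collect the coefficients of all $C_k$. We call $\omega$ *admissible* if $\alpha_1,\dots,\alpha_{m-1}$ are positive on the training set. The map $\alpha=\alpha_{m-1}$ is the *address*. We need two properties:

* **(S1)** $\alpha^j(p')\ne\alpha^i(p)$ whenever $(j,p')\in Z$ and $p'\ne p$.
* **(S2)** The patches of $\alpha^j$ and $\alpha^i$ at $p$ differ whenever $(j,p)\in Z$ and $j\ne i$.

Let $\xi^j(p')$ be the patch of $h^j$ at $p'$ with map $t$ deleted. We call $(i,p)$ *private* if $\xi^i(p)\ne\xi^j(p')$ for every other $(j,p')\in Z$.

**Lemma 3.** *There are arbitrarily small admissible $\omega$ satisfying (S1) and (S2) in each of these cases:*

*(a) $(i,p)$ is private and $m=2$.*

*(b) Every $h^j$ with $j\ne i$ differs from $h^i$ in a map other than $t$, and $m=\max\{4,\lceil(n-1)/r\rceil\}$.*

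#### 3.2.2 Construction of $\theta'$

Choose $\beta$ with

$$0<\beta<\min_{(j,p')\in Z}|v^j_t(p')|,\tag{2}$$

and raise the base bias of map $t$ by $\beta$. That map becomes

$$\tau_0=\sigma(v_t+\beta)=h_t+\beta(1-\mathbf 1_Z).\tag{3}$$

It is zero on $Z$ and at least $\beta$ elsewhere. Thus any values in $[0,\beta)$ can be stored on $Z$, and the operation $\tau\mapsto\sigma(\tau-\beta)$ will erase them and return $h_t$.

Let $\lambda=\alpha-\alpha^i(p)$, and let $\ell$ be an affine function of the patch of $\alpha$, with coefficients in $[-1,1]$. Define

$$f_1=2\varepsilon\lambda,\quad f_2=\varepsilon(\lambda+\ell),\quad \tau_1=\max(\tau_0,f_1),\quad\tau_2=\max(\tau_1,f_2).\tag{4}$$

Here $\varepsilon>0$ is small enough that $|f_1|,|f_2|<\beta$ on the training set.

**Lemma 4.** *For small admissible $\omega$ and small $w\in\mathbb R^D$, there is a continuous family $\theta'(w)$ with a fixed output layer and the following feature maps on the training set.*

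| layer | map $t$ | map $a$ | map $s\in D$ |
|---|---|---|---|
| base | $\tau_0$ | $h_a$ | $h_s$ |
| $1\le k\le m-2$ | $\tau_0$ | $\alpha_k$ | $h_s$ |
| $m-1$ | $\tau_1-f_1$ | $\alpha$ | $h_s$ |
| $m$ | $\tau_2-f_2$ | $\alpha$ | $h_s+\beta-w_s\tau_1$ |
| $m+1$ | $h_t$ | $\alpha$ | $h_s+\beta+w_s(\tau_2-\tau_1)$ |

*The point $\theta'=\theta'(0)$ has the same training outputs as $\theta$. It tends to $\theta^{(m+1)}$ as $(\omega,\beta,\varepsilon)\to0$, uniformly in $\ell$.*

#### 3.2.3 Perturbation of $\theta'$

Lemma 4 says that $\tau_2-\tau_1$ is writable. This difference vanishes outside $Z$. On $Z$ it equals $\sigma(f_2-\sigma(f_1))$. Since $\lambda-2\sigma(\lambda)=-|\lambda|$, we obtain

$$\tau_2-\tau_1=\varepsilon\,\mathbf 1_Z\,\sigma(\ell-|\lambda|).\tag{5}$$

For small $\ell$, this is supported where the address equals $\alpha^i(p)$, although all filters are tied.

**Lemma 5.** *If $\theta^{(m+1)}$ is a local minimum and arbitrarily small admissible $\omega$ satisfy (S1) and (S2), then $u_i=0$.*

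### 3.3 Main Results and Discussion

Define

$$K^*=\begin{cases}2,&n=1,\\ \max\{5,\ \lceil(n-1)/r\rceil+1\},&n\ge2.\end{cases}$$

**Theorem 1.** *Let $T\ge d_y+2$, or let $n=1$ and $T\ge d_y+1$. Suppose Assumption 1 holds. If $\theta^{(K)}$ is a local minimum for some $K\ge K^*$, then $u_i=0$ for every sample $i$ that has an inactive neuron. If the features are only assumed distinct, the same conclusion holds for $K\ge K^*+2$.*

In particular, suppose every sample has an inactive neuron. For squared loss, $\theta^{(K)}$ is then a local minimum if and only if its risk is zero. For cross-entropy loss with one-hot labels, residuals never vanish, so a single inactive neuron on a single sample rules out local minimality.

The dependence on $n$ disappears when patches do not repeat.

**Theorem 2.** *Suppose that $(i,p)\in Z_t$ is private and $u_i\neq0$.*

*(a) $\theta^{(2)}$ is not a local minimum if the columns $A_{s,p}$, $s\ne t$, span $\mathbb R^{d_y}$. The same holds for arbitrary $A$ if $n=1$ and $T\ge d_y+1$.*

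*(b) $\theta^{(3)}$ is not a local minimum if $T\ge d_y+2$.*

**Remark 1.** An inactive neuron is needed. If all $v^i$ are positive, the inserted layers are locally affine and can be absorbed into the output layer. A local minimum then survives any number of them.

The same absorption applies to every local minimum if we add $b>0$ to the biases of the first inserted layer and compensate in $c$. This is a lifting of the kind studied by Bai et al. (2022). Letting $b\downarrow0$ gives a segment of local minima of constant risk. When Theorem 1 applies to a misfitted sample, the endpoint of this segment is not a local minimum.

**Remark 2.** Lemmas 1 and 6 of Anonymous (n.d.) assert that two identity layers, together with two zero feature maps, preserve local minimality. Their proof holds the activation patterns fixed, which is not valid at the kink. Freezing the two extra maps gives our $\theta^{(2)}$, so Theorem 2 shows that the assertion fails in general. An explicit counterexample is the squared-loss network of section 4 with $p^*=p^\circ$ and a generic output layer. Local minima do embed through the shifted layers of Remark 1.

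## 4 An Example Attaining the Bound

Take three inputs indexed by $\rho\in\{-1,0,1\}$, each with two channels. The first channel $x_1$ is the indicator of the corner $p^\circ=(1,\dots,1)$. The second channel $x_2$ equals $\rho$ at $p^*=(n,\dots,n)$ and zero elsewhere. The base network has one hidden layer with $T\ge3$ maps and pointwise filters, set to

$$v_1=1-2x_1,\qquad v_s=2+x_2\quad(s\ge2).$$

Assumption 1 holds. On every sample, $(1,p^\circ)$ is inactive and all other preactivations are at least one.

We choose the output layer and labels so that, for some vector $g$,

$$(u_{-1},u_0,u_1)=(g,-2g,g),\qquad g\cdot A_{1,p^\circ}>0.\tag{6}$$

For the loss $\frac12\|o-y\|^2$, take any output layer with $g=A_{1,p^\circ}\ne0$, and put $y_\rho=o_\rho-u_\rho$. For two-class cross-entropy, take $A_{1,p^\circ}=(1,0)$, all other columns zero, and $c=(0,\log2)$. Assign class 1 to $\rho=0$ and class 2 to $\rho=\pm1$. Then (6) holds with $g=(1/3,-1/3)$.

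**Theorem 3.** *In this example, $\theta^{(K)}$ is a spurious local minimum for every $K\le\max\{1,\lceil(n-1)/r\rceil\}$. Hence $K^*$ in Theorem 1 is optimal when $n=1$ and when $n\ge3r+2$.*

For $3\times3$ filters on $n\times n$ maps with $n\ge5$, the sharp number of identity layers is exactly $n$.

## 5 First-Order Descent

We now ask when $\theta^{(K)}$ has *first-order descent*, meaning a direction in which the one-sided derivative of the risk is negative.

Call $\theta$ a *regular critical point* if the $v^i$ are differentiable at $\theta$, none of their entries is zero, and $\nabla R(\theta)=0$. Let $\pi^j(p)$ be the full patch of $h^j$ at $p$. Define the signed measures

$$\mu_t=\frac1N\sum_{(j,p)\in Z_t}(A_{t,p}\cdot u_j)\,\delta_{\pi^j(p)}.$$

**Theorem 4.** *Let $\theta$ be a regular critical point and $K\ge1$. Then $\theta^{(K)}$ has first-order descent if and only if $\int\psi\,d\mu_t<0$ for some $t$ and some maximum $\psi$ of $K+1$ affine functions.*

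Thus first-order descent is absent at every depth exactly when the positive part of each $\mu_t$ dominates its negative part in the convex order. Testing with a bounded number of affine pieces is the analogue of comparing experiments by decision problems with a bounded number of actions (Blackwell (1953)). Two actions are already known to be insufficient in general; see Bertschinger & Rauh (2014).

Let $k(\theta)$ be the least $K$ giving first-order descent, with $k(\theta)=\infty$ if there is none. Let $\kappa(N)$ be its largest finite value over regular critical points with $n=1$ and $N$ samples, in all dimensions and widths.

**Theorem 5.** *With $\varphi=(1+\sqrt5)/2$,*

$$N-\log_\varphi N-O(\log\log N)\ \le\ \kappa(N)\ \le\ N-\log_\varphi N+O(1).$$

*The lower bound is attained by spurious local minima of one-hidden-layer networks with squared loss for which $\theta^{(2)}$ is not a local minimum.*

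## 6 Conclusion

Under the hypotheses of Theorem 1, a spurious local minimum with an inactive neuron on a misfitted sample survives at most one identity layer in a fully connected network. In a CNN with $n\ge3r+2$, it survives at most $\lceil(n-1)/r\rceil$. Both bounds are attained. First-order tests can miss the loss of minimality for almost $N$ layers.

The results concern insertion directly below a fully connected output layer. They do not bound the size of the improvement or exclude other spurious minima of the deeper network. For $2\le n\le3r+1$, we do not claim that five layers are necessary.

## References

Anonymous. Spurious local minima provably exist for deep convolutional neural networks. Manuscript under double-blind review, n.d.

Z. Bai, T. Luo, Z.-Q. J. Xu, and Y. Zhang. Embedding principle in depth for the loss landscape analysis of deep neural networks. arXiv:2205.13283, 2022.

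N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. arXiv:1401.3146, 2014.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

T. Chen, I. Goodfellow, and J. Shlens. Net2Net: Accelerating learning via knowledge transfer. In *ICLR*, 2016.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13, 2000.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

A. Jentzen and A. Riekert. Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks. arXiv:2402.05155, 2024.

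K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks*, 118, 2019.

K. Kawaguchi and L. P. Kaelbling. Elimination of all bad local minima in deep learning. arXiv:1901.00279, 2019.

L. Kreis, E. Herberg, F. Köhne, A. Schiela, and R. Herzog. SensLI: Sensitivity-based layer insertion for neural networks. arXiv:2311.15995, 2023.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In *ICML*, 2018.

S. Liang, R. Sun, J. D. Lee, and R. Srikant. Adding one neuron can eliminate all bad local minima. arXiv:1805.08671, 2018.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48, 1952.

Z. Liu, J. Zhang, Y. Zhang, G. Tan, X. Gao, F. Liu, and D. Cheng. Quantifying depth sufficiency in residual neural networks: A first-order criterion. arXiv:2608.14664, 2026.

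P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

Q. Nguyen and M. Hein. Optimization landscape and expressivity of deep CNNs. In *ICML*, 2018.

H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486, 2018.

## A Missing Proofs

### A.1 Proof of Lemma 1

By positive homogeneity, the hypothesis holds for every affine $\ell$. Merge equal points by adding their vectors, and discard those whose total is zero. If any points remain, choose a vertex of their convex hull and an affine $\ell$ that is positive there and negative at the others. The sum is then nonzero, a contradiction. □

### A.2 Proof of Lemma 2

At $\theta'(w)$, output $j$ has changed by $\sum_{s\in D}\sum_pw_s\zeta^j(p)A'_{s,p}$. Differentiating the risk at $w=0$ gives (a).

For (b), let $B$ be the $d_y\times|D|$ matrix with columns $A'_{s,p}$, and let $U=\sum_j\zeta^j(p)u_j$. Part (a) says $B^\top U=0$, which gives $U=0$ if $B$ has rank $d_y$.

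Otherwise $\operatorname{rank}B<d_y\le|D|$, so there are arbitrarily small $w\ne0$ with $Bw=0$. The point $\theta'(w)$ has unchanged outputs and is a local minimum by (F2). Choose $s$ with $w_s\ne0$. Apply (F3) to coordinate $(s,p)$ at both $\theta'(w)$ and $\theta'$, and subtract. This gives $w_sU=0$. □

### A.3 Proof of Lemma 3

The admissible set is open. It contains points arbitrarily close to zero: give $C_1$ a small positive bias and set all other coefficients to zero.

Each of the finitely many requirements in (S1) and (S2) says that a scalar- or vector-valued polynomial in $\omega$ does not vanish. It suffices to show that none of these polynomials is identically zero, since the requirements then hold simultaneously on a dense set. For this purpose we may use arbitrary $\omega$, chosen separately for each requirement. In particular, each step of (1) can be any convolution of its inputs.

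(a) The address $\alpha_1$ can be any affine function of $\xi$. Privacy lets us separate $(i,p)$ from any other element of $Z$. This gives both properties.

(b) For (S2), choose $s\ne t$ and $p_0$ with $h^j_s(p_0)\ne h^i_s(p_0)$. Since $mr\ge n-1$, there is a path $p_0,\dots,p_m=p$ in $\Omega$ with steps in $Q$. Choose

$$\alpha_1=h_s(\,\cdot+p_0-p_1),\qquad \alpha_k=\alpha_{k-1}(\,\cdot+p_{k-1}-p_k)\quad(2\le k\le m-1).$$

Then $\alpha(p_{m-1})=h_s(p_0)$, and $p_{m-1}\in p+Q$. The two patches differ.

For (S1), choose an axis on which $p$ and $p'$ have different coordinates $e<e'$. The integer $(m-2)r$ is at least $mr/2\ge(n-1)/2$. Hence

$$\min\{e,\ n+1-e'\}\le\lfloor n/2\rfloor\le(m-2)r.$$

Let $\alpha_1$ be the constant one, and use the remaining $m-2$ steps to translate it along that axis with zero padding. If $e\le(m-2)r$, we can produce the indicator that the coordinate exceeds $e$. Otherwise we can produce the indicator that it is less than $e'$. Either separates $p$ from $p'$ on all samples. □

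### A.4 Proof of Lemma 4

Use (1) for map $a$ in the first $m-1$ layers. By admissibility, the ReLU does not truncate it. Use identity filters wherever the table shows no change.

*Layer $m-1$.* The address $\alpha$, and hence $f_1$, is a convolution of this layer's input. Give map $t$ the preactivation $\tau_0-f_1$. Its output is $\tau_1-f_1$.

*Layer $m$.* Both $f_1$ and $f_2$ are convolutions of the input map $\alpha$. Therefore $\tau_1=(\tau_1-f_1)+f_1$ is also a convolution of the input. Give map $t$ the preactivation $\tau_1-f_2$, with output $\tau_2-f_2$. Give map $s\in D$ the preactivation $h_s+\beta-w_s\tau_1$, which is positive for small $w$.

*Layer $m+1$.* Similarly, $\tau_2$ is a convolution of the input. Add $w_s\tau_2$ to each map $s\in D$; the result is positive for small $w$. Give map $t$ the preactivation $\tau_2-\beta$. Since $|f_1|,|f_2|<\beta$, this is negative on $Z$ and equals $h_t$ elsewhere. Its output is $h_t$.

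At $w=0$ the top features are $\Psi(h^j)$, where $\Psi$ replaces $h_a$ by $\alpha$ and adds $\beta$ to the maps in $D$. Because (1) does not read map $t$, the map $\Psi$ is affine. It tends to the identity as $(\omega,\beta)\to0$, so it is invertible for small $\omega$. Take $z\mapsto A\Psi^{-1}(z)+c$ as the output layer. This preserves the outputs. At $w=0$, every parameter has changed by $O(\|\omega\|+\beta+\varepsilon)$. □

### A.5 Proof of Lemma 5

Fix $\omega$ satisfying the hypotheses, and $\beta,\varepsilon$ as in section 3.2.2. By Lemma 4 and (F2), we can take them so small that $\theta'$ is a local minimum with residuals $u_j$ for every allowed $\ell$.

For sufficiently small $\ell$, we have $|\ell|<|\lambda|$ at every training location where $\lambda\ne0$. By (5), the writable pattern is then

$$\zeta=\varepsilon\,\mathbf 1_Z\mathbf 1_{\{\lambda=0\}}\,\sigma(\ell).$$

By (S1), it vanishes outside location $p$. Let $J=\{j:(j,p)\in Z,\ \lambda^j(p)=0\}$. This set contains $i$ and does not depend on $\ell$. If $\chi^j$ is the patch of $\alpha^j$ at $p$, Lemma 2(b) gives

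$$\sum_{j\in J}\sigma(\ell(\chi^j))\,u_j=0.$$

By (S2), no other $j\in J$ has $\chi^j=\chi^i$. Lemma 1 gives $u_i=0$. □

### A.6 Proof of Theorem 2

Part (b) follows from Lemmas 3(a) and 5.

For (a), suppose that $\theta^{(2)}$ is a local minimum. Put $Z=Z_t$ and $D=[T]\setminus\{t\}$. Raise the base bias as in (2) and (3). Let $f=\ell(\xi)$, with $\ell$ affine and so small that $|f|<\beta$.

In the first inserted layer, leave the maps in $D$ unchanged and let map $t$ output

$$\zeta=\sigma(\tau_0-f)=(h_t+\beta-f)+\mathbf 1_Z\big(\sigma(f)-\beta\big).\tag{7}$$

The second layer can recompute $f$ from the maps in $D$. Let its map $t$ output $\sigma(\zeta+f-\beta)=h_t$. Let each map $s\in D$ output $h_s+\beta+w_s\zeta$, which is positive for small $w$. Cancel the constant shift $\beta$ in the output bias.

For small $\beta$ and $\ell$, the point with $w=0$ is a local minimum by (F2), and $\zeta$ is writable there. At each location, the first bracket in (7) is an affine function of the top features. By (F3), it contributes nothing to either identity in Lemma 2. Therefore

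$$\sum_{(j,p')\in Z}\big(\sigma(\ell(\xi^j(p')))-\beta\big)\,g_{j,p'}=0.$$

In the spanning case this is Lemma 2(a), with $g_{j,p'}=(A_{s,p'}\cdot u_j)_{s\in D}$. When $n=1$ and $T\ge d_y+1$, it is Lemma 2(b), with $g_{j,p'}=u_j$.

Subtract the same identity for $\ell=0$ and apply Lemma 1. Privacy gives $g_{i,p}=0$. In both cases this implies $u_i=0$, a contradiction. □

### A.7 Proof of Theorem 1

Let $(t,p)$ be inactive on sample $i$. By (F1), it suffices to consider the smallest stated $K$.

If $n=1$, all samples in $Z_t$ have $h_t=0$. Distinctness therefore implies privacy, and Theorem 2(a) applies.

If $n\ge2$, Assumption 1 implies the hypothesis of Lemma 3(b), in which $m+1=K^*$. Lemma 5 gives $u_i=0$.

It remains to treat $n\ge2$ with merely distinct features and $K=K^*+2$. Choose $a\ne t$ and raise the base bias of map $t$ by $2\beta$, where $2\beta$ satisfies (2). That map becomes $\tau=h_t+2\beta(1-\mathbf 1_Z)$. Give map $t$ the bias $-\beta$ in each of the first two inserted layers. Its successive outputs are

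$$\tau'=h_t+\beta(1-\mathbf 1_Z)\quad\text{and}\quad h_t.$$

The second preactivation is negative exactly on $Z$.

Add $\beta-\delta\tau$ to map $a$ in the first layer and $2\delta\tau'$ in the second. For small $\delta$ there is no truncation, and map $a$ becomes $h_a+\beta+\delta h_t$. For all but finitely many $\delta$, distinct samples now differ outside map $t$.

Absorb this affine change into the output layer, and regard the two layers as part of the base network. For small $\beta,\delta$, the new base with $K^*$ identity layers is a local minimum by (F2). Lemmas 3(b) and 5 again give $u_i=0$. □

### A.8 Proof of Theorem 3

By (F1), it suffices to prove local minimality for $K=\max\{1,\lceil(n-1)/r\rceil\}$. Consider any parameter sufficiently close to $\theta^{(K)}$. Neuron $(1,p^\circ)$ remains inactive in the base layer. Every other neuron, apart from the copies of this one, remains active.

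Number the base layer as zero. We claim that, for $0\le k\le K-1$, the output of layer $k$ is affine in $\rho$ and independent of $\rho$ at every location $p$ with $\|p-p^*\|_\infty>kr$.

This holds for $k=0$. If it holds for $k-1$, it holds for the preactivations of layer $k$. The only neuron that may be truncated is $(1,p^\circ)$. Its distance from $p^*$ is $n-1>kr$, so its output is constant in $\rho$. The claim follows.

In layer $K$, all outputs are therefore affine in $\rho$, except that $(1,p^\circ)$ outputs a convex function $z(\rho)$. Let $o'_\rho$ and $A'$ be the perturbed outputs and output matrix. By (6),

$$\sum_\rho u_\rho\cdot o'_\rho=(g\cdot A'_{1,p^\circ})\big(z(-1)-2z(0)+z(1)\big)\ge0,$$

while $\sum_\rho u_\rho\cdot o_\rho=0$. Convexity of the loss shows that the risk changes by at least $\frac13\sum_\rho u_\rho\cdot(o'_\rho-o_\rho)\ge0$.

Finally, the base architecture can produce the features $\sigma(\rho)$ and $\sigma(-\rho)$ at $p^*$. With the output bias, these realize any three outputs. The residuals are nonzero, so the minimum is spurious. □

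### A.9 Proof of Theorem 4

A direction in the parameters of inserted layer $k$ gives an arbitrary affine function $\ell_{k,t}$ of the patch for each map $t$. Put $S_{k,t}=\ell_{1,t}+\dots+\ell_{k,t}$. These partial sums are also arbitrary affine functions.

Fix a sample and a neuron $(t,p)$, and let $\dot z_k$ be the one-sided derivative of its output in layer $k$. Outside $Z_t$ we have $\dot z_k=\dot z_{k-1}+\ell_{k,t}$. On $Z_t$ we have $\dot z_0=0$ and

$$\dot z_k=\sigma(\dot z_{k-1}+\ell_{k,t}).$$

This is the recursion of Lindley (1952). It can be written $\dot z_k-S_{k,t}=\max(\dot z_{k-1}-S_{k-1,t},-S_{k,t})$. Hence, in both cases,

$$\dot z_K=\dot z_0+S_{K,t}+\mathbf 1_{Z_t}\max(0,-S_{1,t},\dots,-S_{K,t}).$$

The contributions of $\dot z_0$ and of the output layer to the derivative of the risk vanish because $\theta$ is critical. The contribution of $S_{K,t}$ vanishes by (F3). The derivative is therefore

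$$\sum_t\int\max(0,-S_{1,t},\dots,-S_{K,t})\,d\mu_t.\tag{8}$$

If (8) is negative, one summand supplies the required $\psi$.

Conversely, suppose (8) is always nonnegative. Then each summand is always nonnegative, since the others can be set to zero. Stationarity in $c$ and in the base bias of map $t$ shows that $\mu_t$ has total mass zero. Taking all $S_{k,t}=-(C\pm\ell)$ with $C$ large now gives $\int\ell\,d\mu_t=0$ for every affine $\ell$. Any maximum of $K+1$ affine functions is an affine function plus an integrand of the form in (8). Its integral is thus nonnegative. □

### A.10 Proof of Theorem 5

We use the upper bound theorem (McMullen (1970)): an $e$-dimensional polytope with $M$ vertices has at most

$$\binom{M-\lceil e/2\rceil}{\lfloor e/2\rfloor}+\binom{M-\lfloor e/2\rfloor-1}{\lceil e/2\rceil-1}$$

facets, with equality for cyclic polytopes. The sum $\sum_b\binom{M-b}{b}$ is a Fibonacci number between $\varphi^{M-1}$ and $\varphi^M$. Consequently, every polytope with at most $M$ vertices has at most $2\varphi^M$ facets, and some polytope with $M$ vertices has at least a constant times $\varphi^M/M$ facets.

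**Upper bound.** Suppose $2\le k(\theta)<\infty$. By Theorem 4, some $\mu=\mu_t$ has $\int\psi\,d\mu<0$ for a convex $\psi$, but is nonnegative on all hinge functions. Let $Y$ and $X$ be the supports of its positive and negative parts. Put $M=|Y|$, so that $|X|\le N-M$.

We have $X\subseteq\operatorname{conv}Y$. Otherwise a hinge vanishing on $Y$ and positive at some point of $X$ would have negative integral.

Let $\hat\psi$ be the function on $\operatorname{conv}Y$ whose graph is the lower boundary of $\operatorname{conv}\{(y,\psi(y)):y\in Y\}$. It equals $\psi$ on $Y$ and is at least $\psi$ on $X$, so $\int\hat\psi\,d\mu<0$. It is a maximum of at most $2\varphi^M$ affine functions.

Keep, for each point of $X$, one function attaining this maximum. The new maximum is unchanged on $X$ and no larger on $Y$, so its integral is still negative. Theorem 4 gives

$$k(\theta)+1\le\min\{N-M,\ 2\varphi^M\}.$$

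Either $k(\theta)+1<N/2$, or $M\ge\log_\varphi(N/4)$. Both cases give the upper bound.

**Lower bound.** For large $N$, choose a polytope with $M=\log_\varphi N+O(\log\log N)$ vertices and at least $N$ facets. Let $\Pi$ be a pyramid over it, full-dimensional in its ambient space. Let $Y$ be the vertex set of $\Pi$, translated to have mean zero.

Choose $k=N-M-2$ facets of $\Pi$, including the base. For each chosen facet $F$, let $\nu_F$ be the uniform probability measure on its vertices and $b_F$ their mean. Let $\nu_Y$ be uniform on $Y$, and define

$$\gamma_0=\sum_F(\nu_F-\delta_{b_F}),\qquad\gamma_1=\delta_0-\nu_Y.$$

These measures annihilate affine functions. They are supported on the $N$ points consisting of $Y$, the $b_F$, and the origin.

Let $\psi$ be a maximum of $k-1$ affine functions. Jensen's inequality gives $\int\psi\,d\gamma_0\ge0$. We claim that equality implies $\int\psi\,d\gamma_1=0$.

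Under equality, a piece $\psi_F$ attaining the maximum at $b_F$ agrees with $\psi$ at every vertex of $F$. Applying this to the base shows that some affine function agrees with $\psi$ on all of $Y$, because the apex lies outside the base hyperplane. Subtract that function. Now $\psi=0$ on $Y$, so $\psi(0)\le0$, and each $\psi_F$ vanishes on $F$. Two of the $k$ facets use the same piece. That piece vanishes on two distinct hyperplanes, hence identically. Thus $\psi(0)\ge0$, which proves the claim.

The value vectors of all such $\psi$ on the $N$ points form a finite union of polyhedral cones. Indeed, specifying a maximal piece at each point imposes linear inequalities on the coefficients, and the value vector is then a linear image of those coefficients. On each of the finitely many generators, either the $\gamma_0$ integral is positive or both integrals vanish. Hence, for small $\eta>0$, the measure

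$$\mu=\gamma_0+\eta\gamma_1$$

is nonnegative on every maximum of $k-1$ affine functions.

On the other hand, let $\ell_F$ be the affine function that vanishes on $F$ and equals $-1$ at the origin. It is nonpositive on $\Pi$. The chosen facets cover $Y$, so $\max_F\ell_F$ vanishes at all $N$ points except the origin. Its integral against $\mu$ is $-\eta$. Exactly $k$ pieces are therefore needed to obtain a negative integral.

To realize $\mu$, use the $N$ points as inputs $x_j$, with labels $y_j=-\mu(\{x_j\})$ and loss $\frac12(o-y)^2$. For each input coordinate, take a hidden neuron equal to that coordinate plus a large constant, with output weight zero. Add a neuron $t$ with constant preactivation $-1$ and output weight one. Set $c=0$.

The residuals are $u_j=\mu(\{x_j\})$. All nearby predictors are affine on the data, and $\mu$ annihilates affine functions. By convexity, this regular critical point is a local minimum. It is spurious, since Lemma 1 supplies a hinge correlated with the residuals, which can replace neuron $t$.

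The measure $\mu_t$ is the image of $\mu/N$ under an injective affine map, and the measures of the other neurons are zero. Theorem 4 gives

$$k(\theta)=k-1=N-M-3.$$

The features are distinct and neuron $t$ is inactive on every sample. By Theorem 1, $\theta^{(2)}$ is not a local minimum. □
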